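\documentclass[final,leqno,letterpaper]{etna}
\usepackage{amsmath,amsfonts}
\usepackage[ruled,noend,noline]{algorithm2e}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\title{Almost Everywhere Convergence of a Jacobi-Type Eigensolver to Eigenpairs of Prescribed Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\shorttitle{Jacobi-Type Iterations for Eigenpairs of Prescribed Index}
\begin{document}
\maketitle

\begin{abstract}
We study Jacobi iterations whose rotations all involve the $m$-th row of a real symmetric matrix $A$ of order $n$, so that a sweep costs $O(n^2)$ operations. Gemignani proved that such an iteration approximates the $m$-th eigenvalue under strong diagonal dominance. We show that it converges to a wrong eigenvalue on an open set of $5\times5$ matrices. We then make two changes: each pass is followed by the same pass in reverse order, and the formula for the angle is regularized by an arbitrary parameter $\tau>0$. The resulting method converges for every symmetric matrix, and for almost every one it yields the $m$-th eigenpair, with no dominance assumption. The same holds for any prescribed set of indices. A randomized variant finds, for every $A$ and with probability at least $1-\delta$, the $m$-th eigenvalue to within $\epsilon$ times the Frobenius norm of the off-diagonal part of $A$, in $O(n^2\epsilon^{-3}\log^3(2n/(\epsilon\delta)))$ operations. All results are in exact arithmetic.
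\end{abstract}

\begin{keywords}
Eigenvalue computation, Jacobi method, global convergence, inertia
\end{keywords}

\begin{AMS}
65F15, 65F10
\end{AMS}

\section{Introduction}
This paper deals with the computation of an eigenpair of a real symmetric matrix that is specified by its position in the spectrum. Spectral clustering asks for the second eigenvector of a Laplacian. Electronic structure calculations ask for the $m$-th eigenpair with $m$ a sizable fraction of the order $n$ \cite{LHSMZ}.

The index is usually enforced by computing all the eigenvectors on one side of the wanted one, or by counting eigenvalues through an inertia-revealing factorization \cite{DCT,LHSMZ}. For a dense matrix and an interior index, the standard implementations of both approaches cost $O(n^3)$. The Rayleigh quotient iteration has strong global convergence properties but gives no control of the index \cite{Parlett}. Coordinate relaxation \cite{Ruhe} is designed for the ends of the spectrum. Saddle dynamics \cite{DuShi} targets a given index by tracking the unstable directions, and the analysis in \cite{DuShi} is local, as is that of the refinement scheme in \cite{TOIO}. The Jacobi method, including recent pivoting strategies \cite{SN}, works on all rows.

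Gemignani \cite{Gem} proposed to run the Jacobi method on the $m$-th row alone, sorting the two diagonal entries involved in each rotation. A sweep then costs $O(n^2)$ for every $m$. Building on the work of Mateja\v{s} \cite{Mat}, he proved a linear reduction of the scaled $m$-th row when $\alpha_0\le\frac1{11}\min\{1/n,\gamma\}$, where $\alpha_0$ is the scaled off-diagonal norm and $\gamma$ is the minimum relative gap. His experiments show convergence far outside this range. He leaves open both an explanation of this behavior and an extension to several eigenpairs. The underlying question is why an iteration that pivots on one row, and never counts eigenvalues, should find the eigenvalue with the right index.

In this work we answer this question as follows.
\begin{enumerate}
\item The iteration of \cite{Gem} need not find it. For $n=5$ and $m=2$ it converges to the fourth eigenvalue on an open set of strictly diagonally dominant matrices (Proposition \ref{wrong}).
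\item Suppose that each pass is followed by its reverse and that the rotations are regularized by any $\tau>0$. Then the iteration converges for every symmetric matrix, and for almost every one it converges to the $m$-th eigenpair. Sweeping $k$ rows gives $k$ prescribed eigenpairs at $O(kn^2)$ operations per sweep (Theorem \ref{main}).
\item A randomized arrangement of the same rotations approximates the $m$-th eigenvalue of every symmetric matrix, with high probability, to within $\epsilon$ times its off-diagonal norm. The number of sweeps is polynomial in $1/\epsilon$ and $\log n$, and no spectral gap is needed (Theorem \ref{cost}).
\end{enumerate}
The reason behind the second result is that, near any limit, a forward and a backward pass form a stationary linear iteration with a \emph{symmetric} splitting matrix. The inertia of this matrix is fixed by $m$, and this makes every limit with a wrong eigenvalue unstable.

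Several ingredients come from elsewhere. Weighted traces were used to sort eigenvalues by Brockett \cite{Brockett}, and for Jacobi methods in \cite{KHH}. Modifying the angles to secure convergence goes back to Forsythe and Henrici \cite{FH}. Wathen \cite{Wathen} observed that a convergent symmetric splitting must preserve inertia, and Lemma \ref{inertia} uses his homotopy argument. The passage from instability to a null set follows \cite{LPPSJR}, and the coupling in Lemma \ref{escape} follows \cite{JGNKJ}.

Section \ref{two} presents the counterexample and the notation. Section \ref{three} contains the algorithm and its convergence analysis. Section \ref{four} proves the complexity bound, and Section \ref{five} lists what remains open.

\section{Motivating Example and Preliminaries}\label{two}
Let $A=(a_{i,j})\in\mathbb R^{n\times n}$, $n\ge2$, be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We write $\off(A)=\|A-\mathrm{diag}(A)\|_F$, and $\|\cdot\|$ denotes the Euclidean or spectral norm.

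By \emph{Algorithm G} we mean Algorithm 1 of \cite{Gem} with zero tolerance. It first sorts the diagonal. It then repeats a pass through the planes $\{m,k\}$ in the order $k=1,\dots,m-1,n,n-1,\dots,m+1$. Each rotation annihilates $a_{m,k}$ and leaves the two diagonal entries in nondecreasing order. Consider
\[
A_*=\begin{bmatrix}24&0&0&-5&5\\0&30&0&0&0\\0&0&36&15&15\\-5&0&15&36&15\\5&0&15&15&36\end{bmatrix}.
\]
This matrix is strictly diagonally dominant. Its eigenvalues, in increasing order, are
\[
\tfrac12(45-\sqrt{209}),\quad 21,\quad \tfrac12(45+\sqrt{209}),\quad 30,\quad 66 .
\]

\begin{proposition}\label{wrong}
Let $m=2$. For every symmetric $A$ with increasing diagonal in some neighborhood of $A_*$, the entry $a_{2,2}$ generated by Algorithm G converges to $\lambda_4$.
\end{proposition}

The proof needs the first order behavior of a pass, which we shall use throughout. For $i<j$ put $p=a_{i,j}$ and $d=a_{j,j}-a_{i,i}$. The rotation through $\phi$ in the plane $\{i,j\}$, with $c=\cos\phi$ and $s=\sin\phi$, performs the updates
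\begin{equation}\label{rot}
\begin{gathered}
(a_{i,l},a_{j,l})\leftarrow(c\,a_{i,l}-s\,a_{j,l},\ s\,a_{i,l}+c\,a_{j,l}),\qquad l\ne i,j,\\
a_{i,j}\leftarrow p\cos2\phi-\tfrac d2\sin2\phi,\qquad
a_{i,i}\leftarrow a_{i,i}-\Delta,\qquad a_{j,j}\leftarrow a_{j,j}+\Delta,
\end{gathered}
\end{equation}
where $\Delta=p\sin2\phi-d\sin^2\phi$. We consider angles given by
\begin{equation}\label{angle}
\tan2\phi=2p/g,\qquad |\phi|<\pi/4,
\end{equation}
with $g$ a positive smooth function of $d$. When $d>0$, Algorithm G uses $g=d$, up to sign changes of rows and columns that do not affect the diagonal.

Fix $m$ and write $A=(r,Y)$. The vector $r$ collects the off-diagonal entries of row $m$, and $Y$ is $A$ with these entries and their mirror images set to zero. Let $M$ be $Y-y_{m,m}I$ with row and column $m$ deleted. Let $\Gamma$ be diagonal with $\Gamma_{k,k}=\sign(k-m)\,g$, where $g$ is evaluated at $Y$ for the plane $\{m,k\}$. By \eqref{rot}, near $(0,Y)$ and up to second order terms, the rotation in the plane $\{m,k\}$ leaves $Y$ unchanged and performs
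\begin{equation}\label{lin}
r\leftarrow r-\frac{r_k}{\Gamma_{k,k}}\,Me_k .
\end{equation}
Arrange the indices $k$ in the order in which they are visited, and split $M=D+L+L^T$ with $D$ diagonal and $L$ strictly lower triangular. The coefficients of the columns $Me_k$ in \eqref{lin} solve a triangular system with matrix $\Gamma+L$ and right-hand side $r$. Hence, to first order, one pass multiplies $r$ by
\begin{equation}\label{pass}
I-M(\Gamma+L)^{-1}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{wrong}]
The visiting order is $1,5,4,3$. At $A_*$ we have $\Gamma=D$ and
\[
M=\begin{bmatrix}-6&5&-5&0\\5&6&15&15\\-5&15&6&15\\0&15&15&6\end{bmatrix}.
\]
The matrix \eqref{pass} is similar to the Gauss--Seidel matrix for $Mx=0$. After one Gauss--Seidel pass we have $x_4=-\frac52(x_2+x_3)$. Each later pass sets $x_1=\frac56(x_2-x_3)$ and multiplies $(x_2,x_3)^T$ by
\[
\frac5{18}\begin{bmatrix}20&16\\-25&-20\end{bmatrix},
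\]
whose square is zero. So \eqref{pass} is nilpotent, and it has norm at most $1/4$ for a suitable vector norm $|\cdot|$.

A pass maps $(r,Y)$ smoothly to $(r',Y')$ and fixes every $(0,Y)$. In a neighborhood of $A_*$ we therefore have $|r'|\le|r|/2$ and $\|Y'-Y\|=O(|r|^2)$. An orbit that starts close enough to $A_*$ remains in this neighborhood, its row $r$ tends to zero, and its entry $a_{2,2}$ tends to an eigenvalue close to $30$. This eigenvalue is $\lambda_4$.
\end{proof}

Algorithm G commutes with shifts, so adding a large multiple of $I$ gives counterexamples with arbitrarily small $\alpha_0$. The failure occurs because the Gauss--Seidel method converges although $M$ has three negative eigenvalues and $D$ has only one.

\section{The Algorithm}\label{three}
Fix $\tau>0$. For $i<j$, the operation $\textsc{Step}(i,j)$ consists of two parts.
\begin{enumerate}
\item If $a_{i,i}>a_{j,j}+\tau$, interchange rows and columns $i$ and $j$.
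\item Apply the rotation \eqref{rot}, \eqref{angle} with $g=\sqrt{d^2+\tau^2}$.
\end{enumerate}
Let $S\subseteq\{1,\dots,n\}$ be the set of wanted indices. A \emph{pivot pair} is a pair $i<j$ with at least one index in $S$.

\begin{algorithm}[ht]
\caption{Input: a symmetric $A$, a number $\tau>0$, and the pivot pairs $\pi_1,\dots,\pi_q$ in any fixed order.}
Sort the diagonal of $A$ by a symmetric permutation\;
\While{not converged}{
\lFor{$l=1,\dots,q$}{$\textsc{Step}(\pi_l)$}
\lFor{$l=q,\dots,1$}{$\textsc{Step}(\pi_l)$}
}
Return $a_{i,i}$ and $Qe_i$ for $i\in S$, where $Q$ is the accumulated transformation\;
\end{algorithm}

A forward pass followed by the backward pass is called a \emph{sweep}. It costs $O(|S|n^2)$ operations, including the update of $Q$.

\begin{remark}
For $d>0$ the rotation replaces $p$ by $p(1-d/g)\cos2\phi$, whose modulus is at most $|p|\tau^2/(2d^2)$. Thus for tiny $\tau$ the step differs appreciably from that of Algorithm G only when two diagonal entries nearly coincide. Regularization alone does not cure the failure in Proposition \ref{wrong}: for small $\tau$ the matrix \eqref{pass} still has spectral radius below $1/8$, and the same proof applies.
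\end{remark}

\subsection{Convergence Analysis}
Let $A^{(t)}$ be the matrix after $t$ sweeps. Our main result is the following.

\begin{theorem}\label{main}
Fix $\tau>0$, a nonempty set $S$, and an order of the pivot pairs.
\begin{enumerate}
\item For every symmetric $A$, the matrices $A^{(t)}$ generated by Algorithm 1 converge to a matrix $A^\infty$. The off-diagonal entries in the rows $i\in S$ are square summable in $t$, and so they vanish in $A^\infty$.
\item For Lebesgue-almost every symmetric $A$,
\begin{equation}\label{right}
a^{\infty}_{i,i}=\lambda_i\qquad\text{for all } i\in S .
\end{equation}
Moreover, for every symmetric $A$, multiple eigenvalues allowed, \eqref{right} holds for the input $V^TAV$ for Haar-almost every orthogonal $V$.
\item If $i\in S$ and $a^\infty_{i,i}$ is a simple eigenvalue, then $Qe_i$ converges to a corresponding unit eigenvector of the input matrix.
\end{enumerate}
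\end{theorem}

Some exceptional inputs are unavoidable: $A_*$ is left fixed when $S=\{2\}$. By part 2, adding an arbitrarily small random symmetric matrix with a density avoids them with probability one.

The proof uses three lemmas.

\begin{lemma}\label{step}
The rotation in $\textsc{Step}(i,j)$ satisfies
\begin{equation}\label{gain}
\Delta\ge\frac{p^2}{\sqrt{g^2+4p^2}}\ge\tau\sin^2\phi .
\end{equation}
As a map of the space of symmetric matrices to itself, it is analytic with Jacobian determinant $1-d/g>0$.
\end{lemma}
\begin{proof}
By \eqref{angle},
\[
p\sin2\phi=2g\sin^2\phi\,\frac{\cos^2\phi}{\cos2\phi}\ge2g\sin^2\phi .
\]
Since $|d|\le g$, we get $\Delta\ge\frac12p\sin2\phi\ge g\sin^2\phi$. This is \eqref{gain}, because $\sin2\phi=2p/\sqrt{g^2+4p^2}$.

Let $R_\theta$ denote the similarity \eqref{rot} with a fixed angle $\theta$. These maps form a one-parameter group of linear isometries. Hence $A\mapsto R_{\phi(A)}(A)$ has Jacobian determinant $1+\dot\phi$, where the dot is the derivative along $\theta\mapsto R_\theta(A)$ at $\theta=0$. Along this curve $\dot p=-d$, and $g^2+4p^2$ is constant. Differentiating the formula for $\sin2\phi$ gives $\dot\phi=-d/g$.
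\end{proof}

Let $F$ be the analytic map given by one sweep with the interchanges omitted. Call a matrix \emph{stationary} if all its entries at pivot pairs vanish. Stationary matrices are fixed points of $F$. The next lemma is where the backward pass is used.

\begin{lemma}\label{inertia}
Let $Y$ be stationary and $m\in S$. Define $M=D+L+L^T$ and $\Gamma$ as in Section \ref{two}. The derivative $F'(Y)$ acts on the off-diagonal part $r$ of row $m$ as the matrix
\begin{equation}\label{HK}
H=I-MK,\qquad K=(\Gamma+L)^{-T}(2\Gamma-D)(\Gamma+L)^{-1},
\end{equation}
and
\begin{equation}\label{W}
W:=K^{-1}-M=(\Gamma-D-L)(2\Gamma-D)^{-1}(\Gamma-D-L)^T .
\end{equation}
If $y_{m,m}$ is not the $m$-th eigenvalue of $Y$, then $F'(Y)$ has a real eigenvalue greater than $1$.
\end{lemma}
\begin{proof}
A rotation in a plane not containing $m$ turns two entries of $r$ through an angle that vanishes at $Y$. It therefore has no first order effect on $r$. By \eqref{pass}, applied to the two passes,
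\[
H=\bigl(I-M(\Gamma+L)^{-T}\bigr)\bigl(I-M(\Gamma+L)^{-1}\bigr).
\]
Both \eqref{HK} and \eqref{W} follow from the identity $(\Gamma+L)+(\Gamma+L)^T-M=2\Gamma-D$. The new $r$ depends to first order only on the old $r$, so every eigenvalue of $H$ is an eigenvalue of $F'(Y)$.

Since $|\Gamma_{k,k}|>|D_{k,k}|$, the diagonal matrices $2\Gamma-D$ and $\Gamma$ have the same signs. By Sylvester's law, $K^{-1}$ has $m-1$ negative and $n-m$ positive eigenvalues.

Suppose that $H$ has no real eigenvalue greater than $1$. Then the symmetric matrix
\[
M+\theta K^{-1}=\bigl((1+\theta)I-H\bigr)K^{-1}
\]
is nonsingular for all $\theta>0$. Its inertia is constant in $\theta$, and letting $\theta\to\infty$ shows that it equals the inertia of $K^{-1}$. Letting $\theta\to0$, we find that $M$ has at most $m-1$ negative and at most $n-m$ positive eigenvalues. The spectrum of $Y-y_{m,m}I$ consists of that of $M$ and one zero. Hence $y_{m,m}$ is the $m$-th eigenvalue of $Y$.
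\end{proof}

The third lemma is a standard consequence of instability. We include its short proof.

\begin{lemma}\label{avoid}
Let $f$ be a $C^1$ map of a manifold to itself with a fixed point $x$, and let $f'(x)$ have an eigenvalue of modulus greater than $1$. Then $x$ has a neighborhood $U$ such that the points whose whole forward orbit lies in $U$ form a null set.
\end{lemma}
\begin{proof}
Work in a chart. Split the space as $E^u\oplus E^c$, the invariant subspaces of $f'(x)$ for the eigenvalues of modulus $>1$ and $\le1$. Choose norms and numbers $1<\alpha<\beta$ such that $f'(x)$ expands $E^u$ by at least $\beta$ and has norm at most $\alpha$ on $E^c$. Use the maximum of the two norms on the sum. On a small closed ball $U$ around $x$, the map $f-f'(x)$ has Lipschitz constant at most $(\beta-\alpha)/2$.

Suppose that two points of $U$ differ by $u+v$, with $u\in E^u$, $v\in E^c$ and $|u|\ge|v|$. Then their images differ by $u'+v'$ with $|u'|\ge\frac{\alpha+\beta}2|u|\ge|v'|$. So two distinct points that differ by a vector of $E^u$ cannot both stay in $U$ forever. The set in question is closed and meets each translate of $E^u$ at most once. It is null by Fubini's theorem.
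\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1. The quantity $\sum_kk\,a_{k,k}$ is bounded on matrices with a given spectrum. An interchange increases it by more than $\tau$, and a rotation increases it by at least $\Delta\ge0$. So there are finitely many interchanges, and the numbers $\Delta$ have a finite sum.

Let $\epsilon_t^2$ be the sum of $p^2+\phi^2$ over the rotations of sweep $t$. By \eqref{gain}, $\sum_t\epsilon_t^2<\infty$. Consider a sweep $t$ without interchanges; the constants below may depend on $n$ and $A$. Each rotation changes the matrix by $O(|\phi|)$, and each pivot pair is visited. Hence all entries at pivot pairs are $O(\epsilon_t)$ throughout the sweep.

An off-diagonal entry $a_{j,l}$ with $j,l\notin S$ changes only in a rotation such as $\{i,j\}$ with $i\in S$. It then changes by $(c-1)a_{j,l}\pm s\,a_{i,l}=O(\epsilon_t^2)$. The diagonal entries change by $\pm\Delta$. All these increments are absolutely summable, so $A^{(t)}$ converges to a stationary matrix.

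2. Let $\mathcal O=\{V^TAV:\ V \text{ orthogonal}\}$, a compact manifold preserved by every step. By Lemma \ref{step}, each rotation restricts to a local diffeomorphism of $\mathcal O$, and so does each symmetric permutation.

Let $\mathcal B\subset\mathcal O$ be the set of stationary matrices $Y$ with $y_{i,i}\ne\lambda_i$ for some $i\in S$. For $Y\in\mathcal B$, Lemma \ref{inertia} gives an eigenvector of $F'(Y)$ with eigenvalue greater than $1$. This eigenvector lies in the range of $F'(Y)-I$. We have $F(X)=Q(X)^TXQ(X)$ with $Q(X)$ orthogonal and $Q(Y)=I$, so that range is contained in the tangent space of $\mathcal O$ at $Y$. Thus Lemma \ref{avoid} applies to $F$ on $\mathcal O$ at $Y$.

Countably many of the resulting neighborhoods cover $\mathcal B$ with their interiors. Let $\mathcal N\subset\mathcal O$ be the union of the corresponding null sets. If an input in $\mathcal O$ has its limit in $\mathcal B$, then $A^{(t)}\in\mathcal N$ for some $t$, because the interchanges eventually stop. For fixed $t$, the matrix $A^{(t)}$ is the image of the input under one of finitely many local diffeomorphisms, determined by the initial permutation and the interchanges. Preimages of null sets under local diffeomorphisms are null. So the inputs that violate \eqref{right} form a null set in $\mathcal O$, which proves the statement about $V^TAV$.

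The set of all inputs that violate \eqref{right} is Borel, and Lebesgue measure is invariant under orthogonal similarity. Averaging over $V$ shows that this set has Lebesgue measure zero.

3. The residual of $Qe_i$ tends to zero. So $Qe_i$ approaches the set of the two unit eigenvectors. Since the angles tend to zero and the interchanges stop, it converges to one of them.
\end{proof}

\begin{remark}
The map $F$ preserves the condition $r=0$ for each row $m\in S$. Hence $r^{(t+1)}=(H+o(1))r^{(t)}$, with $H$ evaluated at $A^\infty$, and $\limsup_t\|r^{(t)}\|^{1/t}$ is at most the spectral radius of $H$. If $m=1$ and the limit $\lambda_1$ is simple, then $M$ and $K$ are positive definite and $W$ is positive semidefinite. The eigenvalues of $H=WK$ then lie in $[0,1)$, and the convergence is linear. The case $m=n$ is symmetric. For an interior index we have not excluded eigenvalues of $H$ on the unit circle.
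\end{remark}

\section{Complexity Results}\label{four}
Theorem \ref{main} does not bound the number of sweeps. We now obtain a bound for one index $m$, valid for every matrix, by spending several sweeps on each side of $m$ in turn. Sweeps over $k<m$ drive $a_{m,m}$ up toward the largest eigenvalue of the leading $m\times m$ block. Sweeps over $k>m$ drive it down toward the smallest eigenvalue of the trailing block of order $n-m+1$. By the Courant--Fischer theorem, these two numbers enclose $\lambda_m$.

Let $\nu=\off(A)>0$ refer to the input, and let $\epsilon,\delta\in(0,1)$. With absolute constants $C_1,C_2,C_3$ to be fixed below, set
\[
\tau=C_1\nu,\qquad T=\Bigl\lceil\frac{C_2}{\epsilon}\log\frac{2n}{\epsilon\delta}\Bigr\rceil,\qquad \omega=\frac{\tau^2}{C_3T},\qquad \eta=\frac{\nu}{T^3}.
\]
Put $J=\mathrm{diag}(\sign(k-m))$ and
\[
\Psi(A)=\tfrac12\sum_ka_{k,k}^2+2\tau\tr(JA).
\]
For an index set $\mathcal I$, the operation $\textsc{Phase}(\mathcal I)$ draws a vector uniformly from the ball of radius $\eta$ in $\mathbb R^{\mathcal I}$. It adds this vector to the entries $(m,k)$ and $(k,m)$, $k\in\mathcal I$. It then performs $T$ sweeps, forward and backward, of $\textsc{Step}$ over the planes $\{m,k\}$, $k\in\mathcal I$. A phase is \emph{quiet} if it increases $\Psi$ by at most $\omega$. An empty phase is quiet.

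\begin{algorithm}[ht]
\caption{Input: a symmetric $A$, an index $m$, and $\epsilon,\delta\in(0,1)$.}
Sort the diagonal of $A$ by a symmetric permutation\;
\Repeat{both phases were quiet}{
$\textsc{Phase}(\{1,\dots,m-1\})$\;
$\widehat\lambda=a_{m,m}$;\quad $\widehat x=Qe_m$\;
$\textsc{Phase}(\{m+1,\dots,n\})$\;
}
Return $\widehat\lambda$ and $\widehat x$\;
\end{algorithm}

\begin{theorem}\label{cost}
There are absolute constants $C_1,C_2,C_3$ with the following property. For every nondiagonal symmetric $A$ and every $m$, Algorithm 2 stops after
\[
O\bigl(\epsilon^{-3}\log^3(2n/(\epsilon\delta))\bigr)
\]
sweeps of cost $O(n^2)$ each. With probability at least $1-\delta$,
\[
|\widehat\lambda-\lambda_m|\le\epsilon\off(A),\qquad
\|A\widehat x-\widehat\lambda\widehat x\|\le\sqrt\epsilon\,\off(A).
\]
\end{theorem}

The bound involves neither the gaps nor the size of the diagonal. For the normalized Laplacian of a graph with weights in $[0,1]$ and minimum degree $d_{\min}$, one has $\off(A)^2\le n/d_{\min}$. So when $d_{\min}$ is proportional to $n$, any eigenvalue is obtained to a fixed accuracy in $O(n^2\log^3n)$ operations. The theorem concerns what Jacobi sweeps achieve, and we do not claim that its dependence on $\epsilon$ is the best possible.

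For the proof we scale $A$ so that $\tau=1$. The letter $C$ denotes positive absolute constants that do not depend on $C_2$. The random additions do not change $\Psi$, and an interchange increases it by more than $2$. A rotation has $d\ge-1$, so $d+2\ge\max\{1,g/\sqrt2\}$. By \eqref{rot} and \eqref{gain}, when $|p|\le1/2$ it increases $\Psi$ by
\begin{equation}\label{psi}
\Delta(d+\Delta+2)\ge\max\{\Delta,\ p^2/2\}.
\end{equation}

We analyze a phase with $\mathcal I=\{m+1,\dots,n\}$. The other one is obtained by negating $A$ and reversing the indices. Only the trailing block $Z$ matters. We number its indices $0,1,\dots,N$, with $0$ in place of $m$, and write $Z=(r,Y)$ as before. The map $F$ now denotes a sweep on this block without interchanges. We need estimates for $F$ that do not depend on $N$.

\begin{lemma}\label{smooth}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $Y$ have no off-diagonal entries in row $0$, let $\off(Y)\le c_0$, and let $\|Z-Y\|_F\le c_0$. Then, in the operator norm induced by $\|\cdot\|_F$,
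\[
\|F'(Z)\|\le C,\qquad \|F'(Z)-F'(Y)\|\le C\|Z-Y\|_F .
\]
Moreover, the row $r$ of $Z$ satisfies $\|r\|^2\le9\sum p^2$, where the sum runs over the pivots of the sweep.
\end{lemma}
\begin{proof}
Let $Z$ be complex symmetric. Put $\sigma=\|Z-Y\|_F$ and $a=\off(Y)+\sigma$, and assume that $a$ is below a small absolute constant. We show that one pass is holomorphic in $Z$ and that its result is within $C\sigma$ of $Y$. The same then holds for a sweep, on a smaller ball, and Cauchy's estimates give the two bounds on $F'$.

Let $p_j,c_j,s_j,\Delta_j$ belong to the $j$-th rotation, and let $r^{(j)}$ be the row after it. Let $b_{l,j}$, for $l\ne j$ and $l,j\ge1$, be the entry $(l,j)$ just before it. If $d$ is within $1/8$ of a real number $d_0$, then $|d^2-d_0^2|\le(d_0^2+1)/4$. So $g$ is holomorphic there, $|g|\ge\sqrt3/2$, and $|d/g|\le C$. For small $p_j$ it follows that
\begin{equation}\label{one}
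|s_j|\le2|p_j|,\quad |1-c_j|\le4|p_j|^2,\quad |\Delta_j|\le C|p_j|^2,\quad |r_j^{(j)}|\le C|p_j| .
\end{equation}

Put $P_k=(\sum_{j\le k}|p_j|^2)^{1/2}$. We prove by induction that the first $k$ rotations are defined and satisfy \eqref{one}, that $P_k\le4\sigma$, and that $\|r^{(j)}\|\le C_*\sigma$ for $j\le k$, where $C_*\ge1$ is an absolute constant. The case $k=0$ is clear. Assume the claim for $k$. Then every product of the $c_j$, $j\le k$, has modulus between $1/2$ and $2$, and the diagonal entries have moved by $O(\sigma^2)$.

For $j\le k+1$ we have $b_{l,j}=z_{l,j}$ if $l>j$, and $b_{l,j}=c_lz_{l,j}+s_lr_j^{(l-1)}$ if $l<j$. So the array of these numbers has Frobenius norm at most $(1+O(\sigma^2))a+2P_kC_*\sigma\le2a$. Unrolling the recurrence $r_l^{(j)}=c_jr_l^{(j-1)}-s_jb_{l,j}$, $l\ne j$, gives
\begin{equation}\label{unroll}
p_l=\kappa_lr_l^{(0)}-\sum_{j<l}\kappa_{l,j}s_jb_{l,j},\qquad l\le k+1,
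\end{equation}
where the $\kappa$'s are products of cosines. Therefore $P_{k+1}\le2\sigma+8aP_k\le4\sigma$, provided that $a\le1/16$. So rotation $k+1$ is defined and satisfies \eqref{one}. Unrolling again, starting from $r_l^{(l)}$ when $l\le k+1$, we get
\[
\|r^{(k+1)}\|\le2\sigma+(2C+8a)P_{k+1}\le(4+8C)\sigma,
\]
with $C$ from \eqref{one}. Taking $C_*=4+8C$ completes the induction.

At the end of the pass, the entry $(l,j)$ with $1\le l<j$ equals $c_jb_{l,j}+s_jr_l^{(j-1)}$. These entries and the diagonal have thus changed by $O(\sigma^2)$ in the Frobenius norm, and the row has norm $O(\sigma)$. This proves the bound on a pass. Finally, \eqref{unroll} gives $\frac12\|r^{(0)}\|\le(1+8a)P_N\le\frac32P_N$.
\end{proof}

\begin{lemma}\label{escape}
The constant $C_3$ can be chosen so that the following holds. Consider a phase during which $\off(Z)\le c_0$, whatever vector is drawn. Let $Z_t=(r_t,Y_t)$ be the block after the random addition and $t$ sweeps. Let $a_{m,m}$ and $M$ refer to $Y_0$, which does not depend on the vector drawn.
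\begin{enumerate}
\item If the phase is quiet, then $\|r_0\|,\|r_T\|\le CT^{-1/2}$ and
\[
\lambda_{\min}(Z_0)\ge a_{m,m}+\min\{0,\lambda_{\min}(M)\}-C/T .
\]
\item If $\lambda_{\min}(M)\le-\beta$ with $0<\beta\le1$, then the phase is quiet with probability at most $C\sqrt n\,\eta^{-1}e^{-\beta T/C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. A quiet phase has no interchange, so $Z_{t+1}=F(Z_t)$. We have $F'(Y_t)=H\oplus I$, where $H$ is evaluated at $Y_t$ and acts on the row. Lemma \ref{smooth} at $Y_t$ gives $\|r_{t+1}\|\le C\|r_t\|$ and $\|Y_{t+1}-Y_t\|_F\le C\|r_t\|^2$. Together with \eqref{psi} and the last claim of that lemma, this yields
\begin{equation}\label{quiet}
\sum_{t\le T}\|r_t\|^2\le C\omega,\qquad \|Y_t-Y_0\|_F\le C\omega\quad(t\le T).
\end{equation}
In particular, $\|r_t\|\le C/T$ for some $t$. For this $t$,
\[
\lambda_{\min}(Z_0)=\lambda_{\min}(Z_t)\ge\lambda_{\min}(Y_0)-C/T,
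\]
which is the claim.

2. We may assume that some vector makes the phase quiet. Then no interchange occurs and, by \eqref{psi}, each diagonal entry moves by at most $\omega$. Hence $M_{k,k}\ge-2$ for all $k$.

Now $\Gamma\ge I$, $\|\Gamma-D\|\le C$ and $\|L\|\le1/2$. By \eqref{HK} and \eqref{W}, $K$ is positive definite, $W$ is positive semidefinite, and both have norm at most $C$. The spectral radius $\mu$ of $H=WK$ is an eigenvalue of $H$ with a real eigenvector $v$, and
\[
\mu=\max_{x\ne0}\frac{x^TWx}{x^T(W+M)x}\ge1+\frac{\beta}{\|W\|}\ge1+\frac\beta C .
\]
Since $H^t=W^{1/2}(W^{1/2}KW^{1/2})^{t-1}W^{1/2}K$, the operator $\mathcal L=F'(Y_0)=H\oplus I$ satisfies $\|\mathcal L^t\|\le C\mu^t$.

Take two drawn vectors that both make the phase quiet and whose difference is parallel to $v$. Let $Z_t$ and $\widetilde Z_t$ be the two orbits and $X_t=Z_t-\widetilde Z_t$, so that $\mathcal LX_0=\mu X_0$. For large $C_3$, both orbits stay within $c_0$ of $Y_0$, by \eqref{quiet}. Lemma \ref{smooth} at $Y_0$ gives
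\[
\|X_{t+1}-\mathcal LX_t\|_F\le\theta_t\|X_t\|_F,\qquad
\theta_t=C\bigl(\|Z_t-Y_0\|_F+\|\widetilde Z_t-Y_0\|_F\bigr).
\]
Therefore
\[
\|\mu^{-t}X_t-X_0\|_F\le C\sum_{j<t}\theta_j\|\mu^{-j}X_j\|_F .
\]
By \eqref{quiet} and the Cauchy--Schwarz inequality,
\[
\sum_{j<T}\theta_j\le C(\sqrt{T\omega}+T\omega)\le C\,C_3^{-1/2}.
\]
Fix $C_3$ so large that $C\sum_j\theta_j\le1/3$. By induction, $\|\mu^{-t}X_t-X_0\|_F\le\frac12\|X_0\|_F$ for all $t\le T$. Since $\|X_T\|_F\le2c_0\le1$, we obtain $\|X_0\|_F\le2\mu^{-T}$.

So the vectors that make the phase quiet meet each line parallel to $v$ in a set of diameter at most $2\mu^{-T}$. The ratio of the volumes of the balls of radius $\eta$ in dimensions $N-1$ and $N$ is at most $\sqrt N/\eta$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}]
Take $C_1=3/c_0$, so that $\nu=c_0/3$. Let $A$ denote the sorted input, and consider the first $s\le T^3$ phases. Then $s\eta\le\nu$.

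\emph{The off-diagonal norm.} Throughout the algorithm, $a_{k,k}$ is nonincreasing for $k<m$ and nondecreasing for $k>m$. The diagonal is initially sorted, so each of these entries moves away from the initial value of $a_{m,m}$. As the trace is constant, the total change $\Sigma$ of $\sum_ka_{k,k}^2$ is nonnegative at all times. The steps preserve $\Sigma+\off^2$, and a random addition changes $\off$ by at most $\sqrt2\eta$. By induction on $s$,
\[
\Sigma+\off^2\le(\nu+\sqrt2s\eta)^2\le c_0^2 .
\]
Thus \eqref{psi} and Lemma \ref{escape} apply to all these phases.

\emph{The number of phases.} After $s$ phases the matrix is $Q^TAQ+E$, where $E$ is a sum of at most $s$ matrices of rank at most two and norm at most $\eta$. The transformation $Q_j$ of one phase acts either on the indices $k\le m$ or on the indices $k\ge m$. On either set, $J$ equals $\pm(I-e_me_m^T)$. Hence $Q_jJQ_j^T-J$ has rank at most two. By telescoping, $QJQ^T-J$ has rank at most $2s$, and so its Frobenius norm is at most $2\sqrt{2s}$.

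Both $J$ and $\mathrm{diag}(A)$ have nondecreasing diagonals, and the matrix $(q_{k,l}^2)$ is doubly stochastic. By Birkhoff's theorem and the rearrangement inequality, $\tr\bigl((QJQ^T-J)\,\mathrm{diag}(A)\bigr)\le0$. Consequently,
\[
\tr\bigl(J(Q^TAQ+E)\bigr)-\tr(JA)\le2\sqrt{2s}\,\nu+2s\eta .
\]
With the bound on $\Sigma$, this shows that $\Psi$ has increased by at most $C\sqrt s$. On the other hand, every round of two phases except the last increases $\Psi$ by more than $\omega=1/(C_3T)$. For large $C_2$, the algorithm therefore stops after $s\le CT^2\le T^3$ phases. This makes $O(T^3)$ sweeps, and $\|E\|\le s\eta\le C/T$.

\emph{The error.} Put $\beta=\epsilon\nu/2$. Call a phase \emph{misleading} if it is quiet although $\lambda_{\min}(M)\le-\beta$ (for the left side, $\lambda_{\max}(M)\ge\beta$). Apply Lemma \ref{escape} to each phase, conditionally on the past. The probability that some phase is misleading is at most
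\[
CT^2\cdot\sqrt n\,T^3e^{-\epsilon T/C}\le\delta,
\]
provided that $C_2$ is large.

Assume that no phase is misleading, and consider the last round. Its second phase starts with $a_{m,m}=\widehat\lambda$. By the Courant--Fischer theorem, Weyl's inequality and Lemma \ref{escape},
\[
\lambda_m\ge\lambda_{\min}(Z_0)-C/T\ge\widehat\lambda-\beta-C/T .
\]
During the first phase $a_{m,m}$ does not decrease, and it ends at $\widehat\lambda$. The same argument gives $\lambda_m\le\widehat\lambda+\beta+C/T$. If a phase is empty, its block is the single entry $a_{m,m}$ and the corresponding inequality is immediate.

When $\widehat x$ is recorded, the part of row $m$ to the left of the diagonal has norm at most $CT^{-1/2}$, by Lemma \ref{escape}. The part to the right has norm at most $CT^{-1/2}+\eta$. Hence $\|A\widehat x-\widehat\lambda\widehat x\|\le CT^{-1/2}+\|E\|\le CT^{-1/2}$. Since $T\ge C_2/\epsilon$, both claimed bounds hold for large $C_2$.
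\end{proof}

\section{Conclusion and Future Work}\label{five}
A Jacobi iteration on a single row can select an eigenvalue by its index without diagonal dominance. With regularized rotations and passes in both directions, every limit carrying a wrong eigenvalue is unstable, and almost every matrix leads to the right one. With passes in one direction, a wrong limit can attract an open set. A randomized variant needs a number of sweeps that is polylogarithmic in $n$ for any fixed accuracy relative to $\off(A)$.

Our proofs need $\tau>0$. For exact rotations one would have to rule out, for almost every input, that another diagonal entry has the same limit as $a_{m,m}$. We also do not know whether Algorithm 1 converges linearly for almost every matrix when the index is interior. Finally, the constants in Theorem \ref{cost} have not been optimized, and a rounding error analysis and a numerical comparison with Algorithm G remain to be done.

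\begin{thebibliography}{99}
\bibitem{Brockett} R.~W. Brockett, \emph{Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems}, Linear Algebra Appl., 146 (1991), pp.~79--91.
\bibitem{DCT} A.~Druinsky, E.~Carlebach, and S.~Toledo, \emph{Wilkinson's inertia-revealing factorization and its application to sparse matrices}, arXiv:1511.08547, 2015.
\bibitem{DuShi} Q.~Du and B.~Shi, \emph{Convergence analysis of the discrete constrained saddle dynamics and their momentum variants}, arXiv:2601.22341, 2026.
\bibitem{FH} G.~E. Forsythe and P.~Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc., 94 (1960), pp.~1--23.
\bibitem{Gem} L.~Gemignani, \emph{A Jacobi-type eigensolver for diagonally dominant symmetric matrices}, arXiv:2605.25613, 2026.
\bibitem{JGNKJ} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan, \emph{How to escape saddle points efficiently}, in Proc. 34th International Conference on Machine Learning, 2017.
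\bibitem{KHH} M.~Kleinsteuber, U.~Helmke, and K.~H\"uper, \emph{Jacobi's algorithm on compact Lie algebras}, SIAM J. Matrix Anal. Appl., 26 (2004), pp.~42--69.
\bibitem{LHSMZ} D.~Lee, T.~Hoshi, T.~Sogabe, Y.~Miyatake, and S.-L. Zhang, \emph{Solution of the $k$-th eigenvalue problem in large-scale electronic structure calculations}, arXiv:1710.05134, 2017.
\bibitem{LPPSJR} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program., 176 (2019), pp.~311--337.
\bibitem{Mat} J.~Mateja\v{s}, \emph{Quadratic convergence of scaled matrices in Jacobi method}, Numer. Math., 87 (2000), pp.~171--199.
\bibitem{Parlett} B.~N. Parlett, \emph{The Symmetric Eigenvalue Problem}, SIAM, Philadelphia, 1998.
\bibitem{Ruhe} A.~Ruhe, \emph{SOR-methods for the eigenvalue problem with large sparse matrices}, Math. Comp., 28 (1974), pp.~695--710.
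\bibitem{SN} N.~Shao and Y.~Nakatsukasa, \emph{Accelerating preconditioned Jacobi methods via perturbation-inspired pivoting}, arXiv:2607.23187, 2026.
\bibitem{TOIO} T.~Terao, K.~Ozaki, T.~Imamura, and T.~Ogita, \emph{Iterative refinement for a subset of eigenvectors of symmetric matrices via matrix multiplications}, arXiv:2602.23778, 2026.
\bibitem{Wathen} A.~Wathen, \emph{A note on indefinite matrix splitting and preconditioning}, arXiv:2412.01554, 2024.
\end{thebibliography}
\end{document}
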